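\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\bE{{\bf E}}
\def\bm{{\bf m}}
\def\bw{{\bf w}}
\def\cI{{\cal I}}
\def\cF{{\cal F}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf A Chiral Phase Transition of Marcenko--Pastur Type\\
in Strongly Coupled $U(N)$ Lattice Gauge Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At rectangularity $r=1$, the three-parametric Marcenko--Pastur (MP) density $\rho(x;r,t,a)$ closes its gap at time $t=a$. It has been proposed as a mean-field model of chiral symmetry breaking in QCD. We prove a version of this proposal for $U(N)$ lattice gauge theory in dimension $d\ge3$, with the Wilson action at inverse 't~Hooft coupling $\beta$ and one dynamical staggered fermion. The hopping strength is $\sqrt a$ on a columnar perfect matching and $\sqrt{t/(2d-1)}$ on the other links. With $\ve=\beta+1/N$, we determine the chiral condensate up to an error ${\rm O}(\ve^{1/16})$, uniformly in the volume and in the quark mass $m\in(0,1]$, and locally uniformly in $t,a>0$. The result is the Leutwyler--Smilga formula with an algebraic amplitude, which tends to the MP condensate as $d\to\infty$. For fixed large $N$ and small $\beta$, the infinite-volume theory has a phase transition near $t=a$. The condensate at zero mass is exactly zero for $t<ae^{-C\beta}$, and it is comparable to $\sqrt{t-a}$ for bounded $t\ge a+C\ve^{1/8}$.
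\end{abstract}

\section{Introduction and Main Results}

\subsection{Marcenko--Pastur density with an external source}

Let $X$ be an $n\times n$ matrix with independent centered complex Gaussian entries of variance $1/n$, and put
\begin{equation}
K=\sqrt a\,I+\sqrt t\,X,\qquad t,a>0. \label{K}
\end{equation}
As $n\to\infty$, the eigenvalue distribution of $K^*K$ converges to the case $r=1$ of the {\it three-parametric Marcenko--Pastur (MP) density} $\rho(x;r,t,a)$ \cite{BNW,EK}. Its Green's function satisfies $z=1/G+t/(1-tG)+a/(1-tG)^2$. Setting $z=-m^2$, we find that
\[
g_{\rm MP}(m):=\int_0^\infty\frac{m}{m^2+x}\,\rho(x;1,t,a)\,dx,\qquad m>0,
\]
solves
\begin{equation}
g=\frac{v}{a+v^2},\qquad v=m+tg. \label{MP}
\end{equation}

In the random matrix model of the chiral transition \cite{JV,JNPZ}, $K$ stands for the Dirac operator, $m$ for the quark mass, and $g_{\rm MP}$ for the {\it chiral condensate}. Chiral symmetry is spontaneously broken if the condensate stays positive as $m\searrow0$. Here the limit is $\sqrt{(t-a)_+}/t$. Endo and Katori \cite{EK} determined the critical exponents and amplitudes at $t=a$. They expressed the expectation that this system is a mean-field model for QCD, and they asked for the connection between its macroscopic and microscopic descriptions.

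The matrix (\ref{K}) has no space-time and no gauge action. In a gauge theory, symmetry breaking is defined by letting the volume tend to infinity and then $m$ tend to zero, with the number of colors fixed. We show that the MP picture survives in this order of limits for a strongly coupled lattice gauge theory with many colors.

\subsection{Lattice gauge theory with an external source}

Let $d\ge3$, $q:=2d-1$, and $\Lambda=(\Z/L\Z)^d$, where $L$ is a positive multiple of $4$. Each oriented nearest-neighbor link carries a matrix $U_{xy}=U_{yx}^*\in U(N)$. We write $\bE_\beta$ for expectation in the probability measure whose density with respect to Haar measure is proportional to
\[
e^{S(U)},\qquad S(U)=N\beta\sum_P\Re\Tr U_P,\qquad\beta\ge0.
\]
Here $U_P$ is the product of the link matrices around the plaquette $P$. Strong coupling means small $\beta$.

Sort the links $\{x,x+e_\mu\}$ by their direction $\mu$ and the parity of $x_\mu$. This gives $2d$ perfect matchings $M_0,\dots,M_q$. Put $w_e=w_j$ for $e\in M_j$, where
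\[
w_0=\sqrt a,\qquad w_1=\dots=w_q=\sqrt{t/q}.
\]
The {\it staggered Dirac operator} $D$ has size $V:=NL^d$, and its nonzero blocks are $D_{xy}=w_{xy}\eta_{xy}U_{xy}$ for neighbors $x,y$. The signs are
\[
\eta_{x,x+e_\mu}=-\eta_{x+e_\mu,x}=(-1)^{x_1+\dots+x_{\mu-1}},
\]
with an extra factor $-1$ if $x_\mu=L-1$ (antiperiodic boundary conditions). With respect to even and odd sites,
\[
D=\begin{pmatrix}0&K\\-K^*&0\end{pmatrix},\qquad\det(D+m)=\det(m^2+K^*K).
\]
A gauge transformation turns the blocks of $K$ on $M_0$ into $\sqrt a\,I$. Then $K$ has the form (\ref{K}), with $X$ built from the gauge field. The usual isotropic theory is the case $t=qa$.

For $m>0$, the partition function and the chiral condensate are
\begin{equation}
Z(m)=\bE_\beta\det(D+m),\qquad
\Sigma_L(m)=\frac{Z'(m)}{VZ(m)}=\frac1V\big\langle\Tr(D+m)^{-1}\big\rangle,
\end{equation}
where $\langle F\rangle=\bE_\beta[F\det(D+m)]/Z(m)$. The massless theory has a $U(1)$ chiral symmetry. Its order parameters are
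\[
\Sigma_-=\liminf_{m\searrow0}\liminf_{L\to\infty}\Sigma_L(m),\qquad
\Sigma_+=\limsup_{m\searrow0}\limsup_{L\to\infty}\Sigma_L(m).
\]

The closest earlier work is that of Salmhofer and Seiler \cite{SS} on the isotropic theory at $\beta=0$, where the gauge field can be integrated out. For $d\ge4$ they proved a nonzero condensate when $N=1$, with mean-field theory becoming exact as $d\to\infty$, and long-range order when $N=2,3,4$. The case $N=1$, $\beta=m=0$ is the dimer model, for which Taggi \cite{Tag} proved long-range order in $d\ge3$. Four-fermion models without gauge fields are treated in \cite{GK,FG}. Large-$N$ computations at $\beta=0$ go back to the physics literature; see \cite{KMNP}.

\subsection{Main results}

For $m>0$, the system
\begin{equation}
p_0(1-p_0)=ag^2,\qquad p_1(1-p_1)=\frac tq\,g^2,\qquad p_0+qp_1+mg=1 \label{sys}
\end{equation}
has exactly one solution with $p_0,p_1,g>0$ (Lemma \ref{var}). Denote its last component by $g_d(m)$. Let $\cI=I_1/I_0$ be the ratio of modified Bessel functions, and put
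\[
\ve:=\beta+\frac1N .
\]

\begin{thm}\label{main}
Let $d\ge3$ and let $(t,a)$ range over a compact subset of $(0,\infty)^2$. There is a constant $C$, depending only on $d$ and this set, such that
\begin{equation}
\Big|\Sigma_L(m)-g_d(m)\,\cI\big(NL^d\,m\,g_d(m)\big)\Big|\le C\ve^{1/16} \label{law}
\end{equation}
for all $N\ge1$, $\beta\ge0$, $L\in\{4,8,\dots\}$ and $0<m\le1$.
\end{thm}

\noindent{\bf Remark 1}\quad
No relation between $N$, $\beta$, $L$ and $m$ is assumed. If $m$ is fixed and $L\to\infty$, the Bessel factor tends to $1$ and (\ref{law}) is a macroscopic law. If $t>a$ and $m$ is of the microscopic order $1/V$, the main term is the Leutwyler--Smilga formula \cite{LS}, which is also the one-flavor condensate of the chiral Gaussian unitary ensemble \cite{SV}. The theorem covers every scale in between.
\medskip

The amplitude $g_d$ has the critical time and the condensate exponents of the MP density.

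\begin{prop}\label{amp}
Let $d\ge3$ and $t,a>0$.
\begin{description}
\item[{\rm(i)}] $\displaystyle g_d(0):=\lim_{m\searrow0}g_d(m)$ is zero for $t\le a$, and equals
$\displaystyle\frac{\sqrt{(1-1/q)(t-a)}}{t-a/q}$ for $t>a$.
\item[{\rm(ii)}] As $m\searrow0$, $g_d(m)\sim m/(a-t)$ if $t<a$, and $g_d(m)\sim\{(1-1/q)a^2\}^{-1/3}m^{1/3}$ if $t=a$.
\item[{\rm(iii)}] As $d\to\infty$, $g_d\to g_{\rm MP}$ uniformly on $(0,1]$.
\end{description}
\end{prop}

For $t<a$, Theorem \ref{main} shows only that $\Sigma_+$ is small. Our second theorem shows that it is exactly zero outside a narrow window, so there is a phase transition at finite $N$.

\begin{thm}\label{trans}
Let $d\ge3$ and $a>0$.
\begin{description}
\item[{\rm(i)}] Let $0\le\beta\le1/\{8d(d-1)\}$ and $a_\beta:=ae^{-20d(d-1)\beta}$. If $0<t<a_\beta$, then
\[
0\le\Sigma_L(m)\le\frac{m}{a_\beta-t}
\]
for all $N$, $L$ and $m>0$. In particular $\Sigma_+=0$.
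\item[{\rm(ii)}] For each $t_1>a$ there is $C=C(d,a,t_1)>0$ such that, if $a+C\ve^{1/8}\le t\le t_1$, then
\[
0<\tfrac12g_d(0)\le\Sigma_-\le\Sigma_+\le\tfrac32g_d(0).
\]
\end{description}
\end{thm}

\noindent{\bf Remark 2}\quad
Theorem \ref{main} and Proposition \ref{amp} give
\[
\lim_{d\to\infty}\ \lim_{N\to\infty,\ \beta\to0}\Sigma_\pm=\frac{\sqrt{(t-a)_+}}{t}=\lim_{m\searrow0}g_{\rm MP}(m).
\]
The infinite-volume and massless limits are taken first here. This is the sense in which we confirm the expectation of \cite{EK}.
\medskip

\noindent{\bf Remark 3}\quad
We use reflection positivity \cite{OS}, Gaussian domination \cite{FSS,DLS} and the chessboard estimate \cite{FILS}. Their use for chiral symmetry follows \cite{SS}, and the idea of justifying mean-field theory by infrared bounds is developed in \cite{BC}. To reach $\beta>0$ we keep the gauge field instead of integrating it out. Its action is of order $N^2\beta$ per site, so it is not a bounded perturbation. We control it by Gauss's law in Theorem \ref{main}, and by rotating the links along a biased random color direction in Theorem \ref{trans} (i).
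\medskip

Subsections \ref{s1}--\ref{s5} contain the proof of Theorem \ref{main}. Proposition \ref{amp} and Theorem \ref{trans} follow in Subsections \ref{s6} and \ref{s7}. Section \ref{s8} lists what remains open.

\section{Proofs of Theorems and Proposition}

Constants $C$ depend only on $d$ and on the compact set containing $(t,a)$.

\subsection{Representing the partition function as an inner product}\label{s1}

Write $Z(\bm,\bw)=\bE_\beta\det(D+\bm)$ for the partition function with complex site masses $\bm=(m_x)$ and arbitrary positive link weights $\bw=(w_e)$. Let $J$ be the diagonal matrix equal to $1$ on even sites and $-1$ on odd sites. Since $D^*=-D=JDJ$, the determinant is real for real $\bm$.

By a {\it reflection} we mean a map $\vt:x_\mu\mapsto2k+1-x_\mu$. It exchanges two halves $\Lambda_\pm$ of the torus and preserves each $M_j$. Let $\partial$ consist of the two boundary layers of $\Lambda_+$. The links $\{x,\vt x\}$, $x\in\partial$, are said to be {\it cut} by $\vt$.

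Let $\cF_x$ be the Grassmann algebra generated by $\bar\psi_x^c,\psi_x^c$, $1\le c\le N$, with the monomials as an orthonormal basis. Let $\hat n_x$ be the degree, $S_x^+$ the multiplication by $\sigma_x=\sum_c\bar\psi_x^c\psi_x^c$, and $S_x^-$ its adjoint. Inner products are antilinear in the first argument.

\begin{lem}\label{rp}
For each reflection there are a Hilbert space ${\cal B}$ and vectors $\Psi(\bm,\bw)\in(\bigotimes_{x\in\partial}\cF_x)\otimes{\cal B}$ such that
\begin{equation}
Z(\bm,\bw)=\big(\Psi(\bm',\bw'),\Psi(\bm,\bw)\big),\qquad m'_x=\overline{m_{\vt x}},\quad w'_e=w_{\vt e}. \label{inner}
\end{equation}
The vector $\Psi$ is a polynomial in the masses of $\Lambda_+$, and otherwise depends only on the weights of links meeting $\Lambda_+$. For a cut link $e=\{x,\vt x\}$, adding $w_ez$ to $m_x$ changes $\Psi$ to $e^{zS_x^-}\Psi$, and multiplying $w_e$ by $\tau$ changes it to $\tau^{\hat n_x/2}\Psi$.
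\end{lem}

\begin{proof}
The product of $\eta$ around any plaquette, or along any straight line winding around the torus, is $-1$. These products determine an antisymmetric sign field up to conjugation of $D$ by a diagonal sign matrix. They are reproduced if we keep $\eta$ inside $\Lambda_+$ and set
\[
\eta_{x,\vt x}=1\quad(x\in\partial),\qquad\eta_{\vt y,\vt x}=\eta_{xy}\quad(x,y\in\Lambda_+),
\]
so we may use these signs. By gauge transformations at the sites of $\partial$, we also set $U=I$ on the cut links. Write $U$ for the field inside $\Lambda_+$, and $U'_{xy}=U_{\vt x,\vt y}$ for the reflected field of $\Lambda_-$.

We have $\det(D+\bm)=\int e^{\bar\psi(D+\bm)\psi}$, where the Berezin integral of $\prod_{x,c}\bar\psi_x^c\psi_x^c$ is $1$. Let $\Theta$ be the antilinear, order-reversing map with $\Theta\psi_x=\bar\psi_{\vt x}$ and $\Theta\bar\psi_x=\psi_{\vt x}$. If $A(U,\bm,\bw)$ is the part of the exponent inside $\Lambda_+$, then the part inside $\Lambda_-$ is $\Theta A(U',\bm',\bw')$. A cut link contributes
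\[
w_e\sum_c(\bar\psi_x^c\,\Theta\bar\psi_x^c+\psi_x^c\,\Theta\psi_x^c).
\]
The exponential of all cut terms is $\sum_Iw^I\chi_I\Theta\chi_I$. Here $\chi_I$ runs over the monomials on $\partial$, and $w^I$ contains one factor $w_{x,\vt x}$ for each generator at $x$. Put $c_I(U)=\int_{\Lambda_+}e^{A}\chi_I$, and define $c_I'$ in the same way from the primed data. Then
\[
\det(D+\bm)=\sum_Iw^I\,\overline{c'_I(U')}\,c_I(U).
\]

Put $b=N\beta/2$. Let ${\cal B}$ be a tensor product of symmetric Fock spaces over $\C^{N\times N}$, one for each {\it oriented} link lying within one layer of $\partial$. Let $\phi(U)$ be the product of the exponential vectors of $\sqrt b\,U_{xy}$. Then
\[
(\phi(U'),\phi(U))=\exp\Big(b\sum_{(x,y)}\Tr U_{xy}U_{xy}'^*\Big),
\]
which is the weight of the plaquettes containing cut links. Let $S_+$ be the gauge action inside $\Lambda_+$. Then (\ref{inner}) holds with
\begin{equation}
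\Psi={\rm const}\int dU\,e^{S_+(U)}\sum_I\sqrt{w^I}\,c_I(U)\,\chi_I\otimes\phi(U). \label{Psi}
\end{equation}
Adding $h$ to $m_x$ acts on the vector $(c_I)$ by the transpose $e^{hS_x^-}$ of $e^{hS_x^+}$. Since $w^{\hat n/2}\,wS^-=S^-w^{\hat n/2}$, the last assertions follow.
\end{proof}

Suppose now that $m_x=m>0$ for all $x$ and that the weights are constant on each $M_j$. Then $Z=\|\Psi\|^2$. Given a link $e=\{x,y\}$, use the reflection that cuts it, with $x\in\partial$, and write
\[
\bE_e[O]=(\Psi,O\Psi)/\|\Psi\|^2 .
\]
By Lemma \ref{rp}, $w_e\partial_{m_x}\log Z=\bE_e[S_x^-]$, and $w_e\partial_{m_y}\log Z$ is its complex conjugate. Both are real, so they are equal. Since $\|S_x^-\|\le N$, we obtain, for every site $x$ and link $e$,
\begin{equation}
\big\langle\Tr[(D+m)^{-1}]_{xx}\big\rangle=N\Sigma_L(m),\qquad0\le\Sigma_L(m)\le1/w_e. \label{apriori}
\end{equation}

\subsection{Reducing the problem to nearest neighbors}\label{s2}

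At $m_x\equiv m$, define a real symmetric matrix $T$ and a number $\Gamma(m)$ by
\[
T_{xy}=\frac{\partial_{m_x}\partial_{m_y}Z}{N^2Z},\qquad
\Gamma(m)=\frac4{L^{2d}}\sum_{x\ {\rm even},\ y\ {\rm odd}}T_{xy}.
\]
Write $T_e=T_{xy}$ for a link $e=\{x,y\}$. With masses $m_1$ on the even sites and $m_2$ on the odd sites, the partition function is $Z(\sqrt{m_1m_2})$. Applying $\partial_{m_1}\partial_{m_2}$ gives
\begin{equation}
Z''(m)+\frac1mZ'(m)=V^2\,\Gamma(m)Z(m). \label{ode}
\end{equation}
Our aim is to show that $\Gamma$ is close to $g_d^2$.

\begin{lem}\label{ir}
For every $\beta\ge0$, \ $\min_eT_e-C/N\le\Gamma(m)\le\max_eT_e$.
\end{lem}

\begin{proof}
Let $x\ne y$ maximize $|T_{xy}|$ among distinct sites. There is a reflection with $x\in\partial$ and $y\in\Lambda_-$. By (\ref{inner}) and the Cauchy--Schwarz inequality,
\[
T_{xy}^2\le T_{x,\vt x}T_{y,\vt y}\le(\max_eT_e)\,|T_{xy}|.
\]
This proves the upper bound.

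For the lower bound, attach a number $u_e\in\C$ to each link. Put $h_x=\sum_{e\ni x}w_eu_e$ at even sites and $h_y=-\sum_{e\ni y}w_e\bar u_e$ at odd sites, and let
\[
\widetilde Z(u)=e^{-N\sum_e|u_e|^2/2}\,Z(m+h,\bw).
\]
Fix a reflection. By Lemma \ref{rp}, the variable $u_e$ of a cut link inserts the operator
\[
e^{-N|z|^2/2}\,e^{-\bar zS_x^+}e^{zS_x^-},\qquad z=u_e\ \text{or}\ -\bar u_e,
\]
into (\ref{inner}). This operator is a tensor product over the $N$ colors. For one color, $e^{-\bar zS^+}e^{zS^-}$ fixes $\psi$ and $\bar\psi$, and acts on the span of $1,\bar\psi\psi$ by
\[
\begin{pmatrix}1&z\\-\bar z&1-|z|^2\end{pmatrix}.
\]
This matrix has determinant $1$ and squared Hilbert--Schmidt norm $2+|z|^4$. Its operator norm is therefore $\exp({\rm arsinh}(|z|^2/2))\le e^{|z|^2/2}$. So the inserted operators are contractions, and
\[
|\widetilde Z(u)|^2\le\widetilde Z(u^+)\,\widetilde Z(u^-).
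\]
Here $u^\pm$ agrees with $u$ inside $\Lambda_\pm$, vanishes on the cut links, and satisfies $u^\pm_{\vt e}=-u^\pm_e$.

The function $|\widetilde Z|$ vanishes at infinity. Choose a maximizer $u$ with the fewest nonzero entries. If some $u_e\ne0$, reflect through $e$. Both $u^\pm$ are maximizers, and one of them has fewer nonzero entries, a contradiction. Hence $|\widetilde Z(u)|\le Z(m)$ for all $u$. Expanding $\widetilde Z(u)+\widetilde Z(-u)$ to second order yields
\begin{equation}
\Re\sum_{x,y}h_xh_yT_{xy}\le\frac1N\sum_e|u_e|^2. \label{gd}
\end{equation}

Let $Q_{xy}=w_{xy}^2$ be the weighted adjacency matrix and $\Delta=a+t-Q$. For a real function $f$, take $u_e=w_e(f_x-f_y)$, where $x$ is the even end of $e$. Then $h=\Delta f$ and $\sum|u_e|^2=(f,\Delta f)$. Replacing $u$ by $iu$ gives $h=iJ\Delta f$. Averaging these two cases of (\ref{gd}), we find
\[
(\Delta f,T^\circ\Delta f)\le\frac1N(f,\Delta f),\qquad T^\circ:=\tfrac12(T-JTJ).
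\]
Let $f_k$ be real orthonormal eigenvectors of $Q$, with eigenvalues $\nu_k$. Both $Q$ and $T^\circ$ anticommute with $J$, so
\[
\Tr QT=\Tr QT^\circ=2\sum_{\nu_k>0}\nu_k(f_k,T^\circ f_k).
\]
The top eigenvalue $a+t$ is simple and has a constant eigenvector. Thus
\[
\min_eT_e\le\frac{\Tr QT}{(a+t)L^d}\le\Gamma(m)+\frac2{NL^d}\sum_{0<\nu_k<a+t}\frac1{a+t-\nu_k}.
\]
The operator $\Delta$ dominates $\min(a,t/q)$ times the usual lattice Laplacian. Since $d\ge3$, the last sum is at most $CL^d$.
\end{proof}

\subsection{Counting the unpaired quarks on a link}\label{s3}

For a cut link $e=\{x,\vt x\}$, put $\xi=\hat n_x/(2N)$. Its spectrum lies in $[0,1]$.

\begin{lem}\label{gauss}
For every link $e$, \ $\big|w_e^2T_e-\bE_e[\xi(1-\xi)]\big|\le C(\sqrt\beta+1/N)$.
\end{lem}

\begin{proof}
Lemma \ref{rp} gives $N^2w_e^2T_e=\bE_e[S_x^+S_x^-]$. We use the Lefschetz decomposition of $\cF_x\cong\bigwedge(\C^N\oplus\overline{\C^N})$; see \cite{Howe}. Let ${\cal P}^j$ be the kernel of $S_x^-$ in degree $j$. Then $\cF_x$ is the orthogonal sum of the spaces $(S_x^+)^k{\cal P}^j$ with $0\le k\le N-j$, and on such a space
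\[
\hat n_x=j+2k,\qquad S_x^+S_x^-=k(N-j-k+1).
\]
Its irreducible $U(N)$-components have highest weights $(1^{j_1},0^{N-j},(-1)^{j_2})$ with $j_1+j_2=j$. Writing $\kappa=j/(2N)$, we have
\[
N^{-2}S_x^+S_x^-=\xi(1-\xi)-\kappa(1-\kappa)+(\xi-\kappa)/N.
\]
It therefore suffices to prove
\begin{equation}
\bE_e[j]\le C(N\sqrt\beta+1). \label{j}
\end{equation}

A gauge transformation by $u\in U(N)$ at $x$ preserves the measure $e^{S_+}dU$ in (\ref{Psi}). It acts on the integrand by a unitary representation, so $\Psi$ is invariant under that representation. This is Gauss's law. On $\cF_x$ the action is the one just described. On the Fock spaces of the $2d-2$ links leaving $x$, it contains only polynomial representations $E_\lambda$, indexed by partitions. On those of the links entering $x$, it contains only duals $E_\mu^*$. It is trivial on all other factors.

The labels $j,\lambda,\mu$ are given by commuting projections, so they have a joint distribution under $\bE_e$. By invariance, a triple can occur only if a component of ${\cal P}^j$ occurs in $E_\mu\otimes E_\lambda^*$. A highest weight in this product is $\mu$ plus a weight of $E_\lambda^*$. Hence it has at most $\ell(\mu)$ positive entries, where $\ell$ is the number of rows. By duality it has at most $\ell(\lambda)$ negative entries. Consequently
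\begin{equation}
j\le\ell(\lambda)+\ell(\mu)\quad\text{almost surely}. \label{rows}
\end{equation}

Put $W=\sum_yU_{xy}U_{xy}'^*$, summed over the neighbors of $x$ in its layer, so that $\|W\|\le2d-2$. Let $s_\lambda$ be the Schur function and $H_\lambda$ the product of hook lengths. We have \cite{Mac}
\[
e^{b\Tr uW}=\sum_\lambda\frac{b^{|\lambda|}s_\lambda(uW)}{H_\lambda}.
\]
The left side is the matrix coefficient of $u$ between the exponential vectors of the outgoing links, and the right side is its isotypic decomposition. Inserting this in (\ref{Psi}) shows that the probability of $\lambda$ is
\[
\pi_\lambda=\Big\langle e^{-b\Tr W}\,b^{|\lambda|}s_\lambda(W)/H_\lambda\Big\rangle\ge0 .
\]
Let $e_r$ be the $r$th elementary symmetric function. Multiplying the expansion at $u=I$ by $b^re_r(W)$ and using Pieri's rule, we get
\[
b^r\langle e_r(W)\rangle=\sum_\lambda\pi_\lambda\sum_\nu\frac{H_\lambda}{H_\nu},
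\]
where $\lambda/\nu$ runs over vertical strips of size $r$. If $\ell(\lambda)=r$, one choice of $\nu$ is $\lambda$ with its first column deleted. For this choice $H_\lambda/H_\nu$ is the product of the hook lengths in that column, which is at least $r!$. Since $\langle\cdot\rangle$ is an expectation in a probability measure,
\[
\sum_{\ell(\lambda)=r}\pi_\lambda\le\frac{b^r}{r!}\binom Nr(2d-2)^r\le\Big(\frac{R^r}{r!}\Big)^2,\qquad R:=N\sqrt{(d-1)\beta}.
\]
For $r\ge6R$ this is at most $4^{-r}$. Hence $\bE_e[\ell(\lambda)]\le6R+1$. The same argument with $W^*$ applies to $\mu$, and (\ref{rows}) gives (\ref{j}).
\end{proof}

\subsection{Solving the variational problem for the free energy}\label{s4}

On the simplex of probability vectors $\alpha=(\alpha_0,\dots,\alpha_q,\alpha_*)$, define
\[
\Phi(\alpha)=\sum_{j=0}^q\Big\{\alpha_j\log\frac{w_j^2}{\alpha_j}+(1-\alpha_j)\log(1-\alpha_j)\Big\}+2\alpha_*\log\frac m{\alpha_*}.
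\]
This is the Bethe functional of a monomer--dimer system; compare \cite{Von} for its concavity. Fix $i\in\{0,\dots,q\}$ and $|s|\le1/10$. Let $\widetilde w$ be the weights obtained by multiplying $w_i^2$ by $e^s$, and let $Z_s(m)$ be the corresponding partition function. Put
\[
f(s,m)=\max_\alpha\{\Phi(\alpha)+s\alpha_i\}.
\]

\begin{lem}\label{var}
The system (\ref{sys}) has a unique positive solution. Put $p_j=p_1$ for $1\le j\le q$. For $m,m'\in(0,1]$,
\begin{gather}
sp_i\le f(s,m)-f(0,m)\le sp_i+\tfrac32s^2, \label{quad}\\
|f(s,m)-f(s,m')|\le C|m-m'|, \label{lip}\\
|g_d(m)^2-g_d(m')^2|\le C|m-m'|^{1/2}. \label{hol}
\end{gather}
\end{lem}

\begin{proof}
Every maximizer is interior. Indeed, if $\alpha_j=1$ for some $j\le q$, moving a small mass $\tau$ to $\alpha_*$ gains $\tau\log(1/\tau)+{\rm O}(\tau)$. At any other boundary point, moving toward the barycenter gives a gain of the same order. The interior critical points are the solutions of
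\begin{equation}
\alpha_j(1-\alpha_j)=\widetilde w_j^2g^2\quad(0\le j\le q),\qquad g=\alpha_*/m. \label{crit}
\end{equation}

We claim that they lie in the convex set
\[
{\cal R}=\{\alpha\ \text{interior}:\ \alpha_j\le(1-\alpha_0)/4\ \text{for }1\le j\le q\}.
\]
Let $j\ge1$, and sum over $1\le k\le q$ with $k\ne j$. Then (\ref{crit}) gives
\[
\widetilde w_j^2g^2\ge\alpha_j\sum_k\alpha_k\ge\alpha_jg^2\sum_k\widetilde w_k^2 .
\]
Since $q\ge5$, it follows that $\alpha_j\le e^{|s|}/4\le1/3$. On $(0,1/3]$ the derivative of $\log\{x(1-x)\}$ with respect to $\log x$ is at least $1/2$. Therefore $\alpha_j\le e^{2|s|}\alpha_k\le\frac54\alpha_k$ for all $1\le j,k\le q$. Summing over $k$ proves the claim.

Take $\alpha\in{\cal R}$ and a tangent vector $v$. For $j\in\{1,\dots,q,*\}$ put $z_j=v_j+v_0\alpha_j/(1-\alpha_0)$. These numbers sum to zero, so over the same indices
\[
\sum_j\frac{v_j^2}{\alpha_j}=\frac{v_0^2}{1-\alpha_0}+\sum_j\frac{z_j^2}{\alpha_j}.
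\]
Put $E=v_0^2+4\sum_{j=1}^qz_j^2$. The definition of ${\cal R}$ gives $\sum_{j=1}^qv_j^2\le E/2$. Hence
\[
-\Phi''(v,v)=\sum_{j=0}^q\Big(\frac{v_j^2}{\alpha_j}-\frac{v_j^2}{1-\alpha_j}\Big)+\frac{2v_*^2}{\alpha_*}
\ge E-\frac43\sum_{j=1}^qv_j^2\ge\frac E3\ge\frac13\max_{0\le j\le q}v_j^2 .
\]
So there is exactly one critical point, and it is the maximizer. At $s=0$ it is symmetric in $1,\dots,q$, and (\ref{crit}) becomes (\ref{sys}). Moreover $\Phi(\alpha)\le f(0,m)-(\alpha_i-p_i)^2/6$ on ${\cal R}$. This gives the upper bound in (\ref{quad}), and the lower bound comes from using the maximizer for $s=0$ as a trial point.

We have $\partial_mf=2g$, and $2g\le1/\widetilde w_0$ by (\ref{crit}). This proves (\ref{lip}). Finally, (\ref{quad}) and (\ref{lip}) with $i=0$ give
\[
s\{p_0(m')-p_0(m)\}\le\tfrac32s^2+C|m-m'|.
\]
Take $s=\pm|m-m'|^{1/2}/10$ and use $ag_d^2=p_0(1-p_0)$ to get (\ref{hol}).
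\end{proof}

Both $\Sigma_L$ and $g_d$ are bounded by $C$. In proving Theorem \ref{main} we may therefore assume that $\ve^{1/8}\le1/10$, and we do so until the end of Subsection \ref{s5}.

\begin{lem}\label{free}
For $0<m\le1$, \ $\big|\frac2V\log Z_s(m)-f(s,m)\big|\le C\ve^{1/4}$.
\end{lem}

\begin{proof}
Both terms are $C$-Lipschitz in $m$, by (\ref{apriori}) for the weights $\widetilde w$ and by (\ref{lip}). So we may assume $m\ge\ve^{1/4}$. In particular $|\log m|\le\log N$.

First consider the Haar expectation $\bE_0$. The one-link integral \cite{RW} is
\[
\int_{U(N)}e^{w(\bar\psi_xU\psi_y-\bar\psi_yU^*\psi_x)}dU=\sum_{n=0}^N\frac{(N-n)!}{N!\,n!}(w^2\sigma_x\sigma_y)^n .
\]
It gives
\[
\bE_0\det(D+m)=\sum_n\prod_e\frac{(N-n_e)!}{N!\,n_e!}\,\widetilde w_e^{2n_e}\prod_x\frac{N!}{n_x!}\,m^{n_x},
\]
summed over nonnegative integers with $n_x+\sum_{e\ni x}n_e=N$ at each site. Let $\alpha^x$ be the probability vector formed by the numbers $n_e/N$, $e\ni x$, and $n_x/N$. Apply Stirling's formula and split each link factor between its two ends. The logarithm of a summand is then
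\[
\frac N2\sum_x\{\Phi(\alpha^x)+s\alpha_i^x\}+{\rm O}(L^d\log N).
\]
There are at most $(N+1)^{dL^d}$ summands, which gives an upper bound. For a lower bound, keep the term with $n_e=\lfloor N\alpha_j\rfloor$ on $M_j$, where $\alpha$ is the maximizer. We obtain
\begin{equation}
\frac2V\log\bE_0\det(D+m)=f(s,m)+{\rm O}\Big(\frac{\log N}N\Big). \label{haar}
\end{equation}

Next put $F=\log\det(D+m)$. The Hilbert--Schmidt norm of $(D+m)^{-1}$ is at most $\sqrt V/m$ for any anti-Hermitian $D$. So $F$ is $C\sqrt V/m$-Lipschitz for the $\ell^2$-sum of the Hilbert--Schmidt metrics on the links. Haar measure on any product of copies of $U(N)$ satisfies a logarithmic Sobolev inequality with constant ${\rm O}(1/N)$ in this metric \cite{MM}. By Herbst's argument,
\[
\bE_0e^{\pm\tau(F-\bE_0F)}\le e^{C\tau^2L^d/m^2}.
\]
The density of the Wilson measure with respect to Haar measure is at most $e^{CN^2\beta L^d}$. For $\tau=N\ve^{3/4}\ge1$, Jensen's inequality now gives
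\[
\bE_\beta e^{\pm(F-\bE_0F)}\le\exp\Big\{CL^d\Big(\frac{N^2\beta}\tau+\frac\tau{m^2}\Big)\Big\}\le e^{CV\ve^{1/4}}.
\]
Since $\bE_\beta e^{F}\,\bE_\beta e^{-F}\ge1$, we conclude that $|\log\bE_\beta e^F-\bE_0F|\le CV\ve^{1/4}$. The same estimate holds for $\log\bE_0e^F$. Together with (\ref{haar}), this proves the lemma.
\end{proof}

\subsection{Determining the condensate}\label{s5}

\begin{lem}\label{conc}
For $e\in M_i$ and $0<m\le1$, \ $\bE_e|\xi-p_i|\le C\ve^{1/8}$.
\end{lem}

\begin{proof}
For $A\subset M_i$, let $Z[A]$ be the partition function in which the squared weights of the links in $A$ are multiplied by $e^s$. Put
\[
Y(A)=\frac{Z[A]}{Z(m)}\Big(\frac{Z(m)}{Z_s(m)}\Big)^{|A|/|M_i|}.
\]
The chessboard estimate states that $Y(A)\le1$. We recall the argument. Since $4$ divides $L$, the links of $M_i$ form an array with an even number of layers in each direction. A reflection between two adjacent layers cuts no link of $M_i$. For it, (\ref{inner}) gives $Y(A)^2\le Y(A^+)Y(A^-)$, where $A^\pm$ is the symmetric set agreeing with $A$ in $\Lambda_\pm$. Thus symmetrizing a maximizer of $Y$ gives a maximizer. Reflecting at the end of a run of identical layers doubles the run, until all layers agree. Doing this in each direction leads to $\emptyset$ or $M_i$, where $Y=1$.

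By Lemma \ref{rp}, $Z[\{e\}]/Z(m)=\bE_e[e^{sN\xi}]$. Since $|M_i|=L^d/2$, Lemma \ref{free} and (\ref{quad}) give
\[
\bE_e\big[e^{sN(\xi-p_i)}\big]\le\exp\big\{N(\tfrac32s^2+C\ve^{1/4})\big\}.
\]
Add the cases $s=\pm\ve^{1/8}$ and apply Jensen's inequality. The result is
\[
\ve^{1/8}\,\bE_e|\xi-p_i|\le\frac{\log2}N+C\ve^{1/4}\le C\ve^{1/4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta=\ve^{1/8}$. Since $p_i(1-p_i)=w_i^2g_d^2$, Lemmas \ref{gauss} and \ref{conc} give $|T_e-g_d(m)^2|\le C\delta$ for every link. By Lemma \ref{ir},
\begin{equation}
|\Gamma(m)-g_d(m)^2|\le C\delta,\qquad0<m\le1. \label{Gamma}
\end{equation}

Fix $m$, and put $\gamma=\sqrt{g_d(m)^2+\delta}$ and $Y(y)=I_0(V\gamma y)$. Then $Y$ solves (\ref{ode}) with $\gamma^2$ in place of $\Gamma$. Integrating the derivative of $y(Z'Y-ZY')$ gives
\begin{equation}
\Sigma_L(m)-\gamma\,\cI(V\gamma m)=\frac Vm\int_0^m\{\Gamma(y)-\gamma^2\}\frac{Z(y)Y(y)}{Z(m)Y(m)}\,y\,dy. \label{wr}
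\end{equation}
Here $0\le Z(y)\le Z(m)$. By (\ref{Gamma}) and (\ref{hol}),
\[
|\Gamma(y)-\gamma^2|\le C\{\delta+(m-y)^{1/2}\}\le C\{\delta+(m-y)/\delta\}.
\]
From $(xI_1(x))'=xI_0(x)$ and $I_1\le I_0$ we get $\int_0^{y}Y(z)z\,dz\le yY(y)/(V\gamma)$. Using this once and twice, respectively,
\[
\frac Vm\int_0^m\frac{Y(y)}{Y(m)}\,y\,dy\le\frac1\gamma,\qquad
\frac Vm\int_0^m(m-y)\frac{Y(y)}{Y(m)}\,y\,dy\le\frac1{V\gamma^2}.
\]
Since $\gamma^2\ge\delta$ and $1/V\le\delta^8$, the modulus of (\ref{wr}) is at most $C\sqrt\delta$. Finally, $|\gamma-g_d(m)|\le\sqrt\delta$, and the derivative $(x\cI(x))'=x\{1-\cI(x)^2\}$ is bounded on $[0,\infty)$. So replacing $\gamma$ by $g_d(m)$ costs at most $C\sqrt\delta$. This proves (\ref{law}).
\end{proof}

\subsection{Proof of Proposition \ref{amp}}\label{s6}

The limit $g_d(0)$ exists by (\ref{hol}). Suppose first that it is zero. Since $p_1<1/q$, (\ref{sys}) gives $p_1\to0$ and $p_0\to1$. But $ag^2\ge p_0\,qp_1\ge p_0\,tg^2$, so $t\le a$.

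Suppose next that $g=g_d(0)>0$, and let $u$ be a limit point of $1-p_0$. Then $u(1-u)=ag^2$ and $u(1-u/q)=tg^2$. These equations force $t>a$ and $u=(t-a)/(t-a/q)$. Substituting $u$ in the first of them proves (i).

For $t\le a$, expand the small roots $1-p_0$ and $p_1$ of the first two equations in (\ref{sys}). The third equation becomes
\[
m=(a-t)g+(a^2-t^2/q)g^3+{\rm O}(g^5),
\]
which gives (ii).

For (iii), put $v=(1-p_0)/g$. Then (\ref{sys}) implies (\ref{MP}) with $t$ replaced by $t'=t/(1-p_1)$, and $t\le t'\le tq/(q-1)$. The equations (\ref{MP}) reduce to
\[
1=\frac mv+\frac t{a+v^2}.
\]
The right side decreases strictly in $v>0$. So the positive solution is unique, and it extends continuously to $m\ge0$, $t>0$, with $v=\sqrt{(t-a)_+}$ at $m=0$. Uniform continuity on compact sets gives (iii). \qed

\subsection{Proof of Theorem \ref{trans}}\label{s7}

Letting $L\to\infty$ and then $m\searrow0$ in (\ref{law}) gives $|\Sigma_\pm-g_d(0)|\le C\ve^{1/16}$. For $a\le t\le t_1$, Proposition \ref{amp} gives $g_d(0)\ge\sqrt{t-a}/(2t_1)$. This proves (ii).

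For (i) we need a bound on a biased random direction. For an $N\times N$ Hermitian matrix $B$, put
\[
\zeta(B)=\int e^{-Nv^*Bv}dv,\qquad\Xi(B)=\frac N{\zeta(B)}\int vv^*e^{-Nv^*Bv}dv,
\]
where $dv$ is the uniform probability measure on the unit sphere of $\C^N$.

\begin{lem}\label{sphere}
If $\|B\|\le\omega\le1/4$, then $(1+2\omega)^{-1}\le\Xi(B)\le(1-2\omega)^{-1}$. If also $\|B'\|\le\omega$ and the quadratic form of $B'-B$ vanishes on a complex hyperplane, then $\zeta(B')\le e^{4\omega}\zeta(B)$.
\end{lem}

\begin{proof}
For $N=1$ we have $\Xi=1$. For $N\ge2$, take $B$ diagonal, so that $\Xi(B)$ is diagonal too. Condition on the ratios of $|v_2|^2,\dots,|v_N|^2$. Under the biased law, $s=|v_1|^2$ then has density proportional to $(1-s)^{N-2}e^{-Ncs}$, with $|c|\le2\omega$. Integrating the derivative of $s(1-s)^{N-1}e^{-Ncs}$ over $[0,1]$ gives
\[
N\bE[s]+cN\bE[s(1-s)]=1 .
\]
This proves the first assertion.

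Along the segment from $B$ to $B'$, the derivative of $\log\zeta$ is $-\Tr\{\Xi\,(B'-B)\}$, where $0\le\Xi\le2$. The matrix $B'-B$ has at most one negative eigenvalue, of modulus at most $2\omega$. So the derivative is at most $4\omega$.
\end{proof}

Fix an even site $x$, and let $y_j$ be its neighbor along $M_j$. For a unit vector $v\in\C^N$, consider the rotations
\begin{equation}
U_{xy_j}\longmapsto e^{i\theta_jvv^*}U_{xy_j},\qquad j=0,\dots,q. \label{rot}
\end{equation}
They preserve Haar measure. An overline will denote the average over independent uniform angles $\theta_j$.

Let $r_j$ be the row vector equal to $v^*K_{xy_j}$ in the block $y_j$ and zero elsewhere, and let $r=\sum_jr_j$. The rotation multiplies $r_j$ by $e^{i\theta_j}$. It leaves unchanged the positive definite matrix $H=m^2+K^*K-r^*r$. Put
\[
[r,r']=rH^{-1}r'^*,\qquad G(r,r')=[r,r][r',r']-|[r,r']|^2\ge0 .
\]
Further put
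\[
{\cal D}=\det(D+m),\qquad X_j=m\,{\cal D}\;r_j(m^2+K^*K)^{-1}r_j^*\ge0 .
\]
The formulas for a rank-one perturbation give
\[
{\cal D}=\det H\,\{1+[r,r]\},\qquad X_j=m\det H\,\{[r_j,r_j]+G(r_j,r)\}.
\]
Averaging over the angles removes the cross terms:
\[
\overline{\cal D}=\det H\Big\{1+\sum_k[r_k,r_k]\Big\},\qquad
\overline{X_j}=m\det H\Big\{[r_j,r_j]+\sum_{k\ne j}G(r_j,r_k)\Big\}.
\]
Since $G$ is symmetric and nonnegative,
\begin{equation}
\overline{X_0}\le m\overline{\cal D}+\sum_{j=1}^q\overline{X_j}. \label{key}
\end{equation}

The Wilson weight can change by a factor exponential in $N$ under (\ref{rot}). We cancel this change by biasing $v$. Let
\[
B(U)=\frac\beta2\sum_{P\ni x}(U_P+U_P^*),
\]
with each $U_P$ based at $x$. Then $\|B\|\le\omega:=2d(d-1)\beta\le1/4$, and $S-N\Tr B$ does not involve the links at $x$. Let $\widetilde\bE$ be the expectation over pairs $(U,v)$ with density proportional to
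\begin{equation}
\frac{\exp\{S(U)-Nv^*B(U)v\}}{\zeta(B(U))}. \label{joint}
\end{equation}
The marginal law of $U$ is the Wilson measure.

The rotation (\ref{rot}) leaves the compression of $B$ to $v^\perp$ unchanged. In particular it preserves $\Tr B-v^*Bv$, and hence the numerator of (\ref{joint}). By Lemma \ref{sphere}, the density (\ref{joint}) varies by a factor of at most $e^{4\omega}$ on each orbit. All functions in (\ref{key}) are nonnegative, so
\[
\widetilde\bE X_0\le e^{4\omega}\Big\{mZ(m)+\sum_{j=1}^q\widetilde\bE X_j\Big\}.
\]

The block of $m(m^2+K^*K)^{-1}$ at $y_j$ is the positive matrix $P_j=[(D+m)^{-1}]_{y_jy_j}$. Integrating over $v$ first,
\[
\widetilde\bE X_j=Z(m)\,\frac{w_j^2}N\Big\langle\Tr\big\{\Xi(B)\,U_{xy_j}P_jU_{xy_j}^*\big\}\Big\rangle .
\]
Lemma \ref{sphere} and (\ref{apriori}) now give
\[
\frac{a\,\Sigma_L(m)}{1+2\omega}\le e^{4\omega}\Big\{m+\frac{t\,\Sigma_L(m)}{1-2\omega}\Big\}.
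\]
Since $1+2\omega\le e^{2\omega}$ and $(1-2\omega)^{-1}\le e^{4\omega}$, we obtain $ae^{-10\omega}\Sigma_L(m)\le m+t\Sigma_L(m)$. This is (i). \qed

\section{Concluding Remarks}\label{s8}

We have shown that strongly coupled $U(N)$ lattice gauge theory with many colors and a source on a perfect matching has both a chirally symmetric and a chirally broken phase in $d\ge3$. Within any bounded range of $t$, the change between them is confined to the window
\[
ae^{-20d(d-1)\beta}\le t\le a+C(\beta+1/N)^{1/8},
\]
which shrinks to the critical time of the three-parametric MP density.

We have not proved that this window contains only one transition point. The exponents in Proposition \ref{amp} belong to the limit $\ve\to0$, and we make no claim about exponents at fixed $N$. In $d=3$ one expects those of the $XY$ model very close to the transition. We have not tried to optimize the powers of $\ve$.

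The rotations (\ref{rot}) and the bound (\ref{rows}) use the full unitary group, so $SU(N)$ would require an additional estimate on baryons. Several staggered fields, a lattice counterpart of rectangularity $r<1$, and the weak-coupling regime needed for a continuum limit are also outside the present results.

\begin{thebibliography}{99}
\bibitem{BC} M. Biskup, L. Chayes, Rigorous analysis of discontinuous phase transitions via mean-field bounds, Commun. Math. Phys. 238 (2003) 53.
\bibitem{BNW} J.-P. Blaizot, M. A. Nowak, P. Warcho{\l}, Universal shocks in the Wishart random-matrix ensemble II, Phys. Rev. E 89 (2014) 042130.
\bibitem{DLS} F. J. Dyson, E. H. Lieb, B. Simon, Phase transitions in quantum spin systems with isotropic and nonisotropic interactions, J. Stat. Phys. 18 (1978) 335.
\bibitem{EK} T. Endo, M. Katori, Three-parametric Marcenko--Pastur density, arXiv:1907.07413.
\bibitem{FG} S. Fabbri, L. Goller, Chiral long-range order in three Euclidean lattice Gross--Neveu models, arXiv:2606.13075.
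\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb, B. Simon, Phase transitions and reflection positivity I, Commun. Math. Phys. 62 (1978) 1.
\bibitem{FSS} J. Fr\"ohlich, B. Simon, T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Commun. Math. Phys. 50 (1976) 79.
\bibitem{GK} Y. Goto, T. Koma, Spontaneous mass generation and chiral symmetry breaking in a lattice Nambu--Jona-Lasinio model, arXiv:2209.06031.
\bibitem{Howe} R. Howe, Remarks on classical invariant theory, Trans. Amer. Math. Soc. 313 (1989) 539.
\bibitem{JV} A. D. Jackson, J. J. M. Verbaarschot, Random matrix model for chiral symmetry breaking, Phys. Rev. D 53 (1996) 7223.
\bibitem{JNPZ} R. A. Janik, M. A. Nowak, G. Papp, I. Zahed, Critical scaling at zero virtuality in QCD, Phys. Lett. B 446 (1999) 9.
\bibitem{KMNP} H. Kluberg-Stern, A. Morel, O. Napoly, B. Petersson, Spontaneous chiral symmetry breaking for a $U(N)$ gauge theory on a lattice, Nucl. Phys. B 190 (1981) 504.
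\bibitem{LS} H. Leutwyler, A. Smilga, Spectrum of Dirac operator and role of winding number in QCD, Phys. Rev. D 46 (1992) 5607.
\bibitem{Mac} I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995, Chapter I.
\bibitem{MM} E. Meckes, M. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013), no. 78.
\bibitem{OS} K. Osterwalder, E. Seiler, Gauge field theories on a lattice, Ann. Phys. 110 (1978) 440.
\bibitem{RW} P. Rossi, U. Wolff, Lattice QCD with fermions at strong coupling: a dimer system, Nucl. Phys. B 248 (1984) 105.
\bibitem{SS} M. Salmhofer, E. Seiler, Proof of chiral symmetry breaking in strongly coupled lattice gauge theory, Commun. Math. Phys. 139 (1991) 395; erratum 146 (1992) 637.
\bibitem{SV} E. V. Shuryak, J. J. M. Verbaarschot, Random matrix theory and spectral sum rules for the Dirac operator in QCD, Nucl. Phys. A 560 (1993) 306.
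\bibitem{Tag} L. Taggi, Uniformly positive correlations in the dimer model and phase transition in lattice permutations in $\Z^d$, $d>2$, via reflection positivity, arXiv:1909.06558, corrected version of November 2026.
\bibitem{Von} P. O. Vontobel, The Bethe permanent of a nonnegative matrix, IEEE Trans. Inform. Theory 59 (2013) 1866.
\end{thebibliography}

\end{document}
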